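# Learning with the Weighted Trace-norm at the Minimax Rate under Unbounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess error of learning the smoothed weighted trace-norm ball of radius $\sqrt r$ under arbitrary sampling distributions. For $n\times m$ matrices, $n\ge m$, and any nonnegative $l$-Lipschitz loss, we show that $s$ observations give excess error of order $l\sqrt{r(n+m\Lambda)/s}$. Here $\Lambda=\log(e+\min\{n,L^*/(l\sqrt r)\})$, and $L^*$ is the smallest expected loss in the ball. The logarithm of the dimension in the known guarantee is thus replaced by the logarithm of the optimal loss, with no bound assumed on the loss, the labels or the entries. The estimator adds a small penalty to the usual constraint and does not need to know $L^*$. We prove a matching lower bound, and show that the guarantee fails without the penalty, for both true and empirical weights.

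## 1 Introduction

The weighted trace-norm was proposed by Salakhutdinov and Srebro [12] for completing a matrix whose entries are sampled non-uniformly. Foygel, Salakhutdinov, Shamir and Srebro [4] showed that, once the weights are smoothed, it can be used under every sampling distribution. For an $l$-Lipschitz, possibly unbounded loss, their Theorems 3 and 4 bound the excess error of empirical risk minimization (ERM) by
$$O\Big(l\sqrt{rn\log(n)/s}\Big),$$
with true and empirical marginals respectively. They asked whether empirical marginals allow the logarithm to be avoided. For bounded loss in the transductive setting, they reduced it to $\log^{1/2}(n)$.

Later work removes or reduces the logarithm under further restrictions. The rate $\sqrt{rn/s}$ holds for the max-norm ball [13] and for suitable local max-norm balls [5], both of which are smaller classes. Sharp spectral norm estimates, such as those of Bandeira and van Handel [2], help when no entry carries much variance. Liu and Weng [9] use estimates of this kind to obtain rates without logarithms for low-rank matrices with bounded entries. They require near-uniform sampling and a sample size with polylogarithmic factors. Maurer and Pontil [10] separate the logarithm from the leading term in multitask learning with bounded loss. Ledent and Alves [7] extend the weighted guarantees to Schatten quasi-norms, with logarithmic factors.

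In this paper we keep the full class, arbitrary sampling and unbounded loss. Our main result, Theorem 2, is the bound
$$O\left(l\sqrt{\frac{r\,(n+m\Lambda)}{s}}\right),\qquad \Lambda=\log\Big(e+\min\Big\{n,\frac{L^*}{l\sqrt r}\Big\}\Big).$$
Its order is never larger than that of [4]. It has no logarithm whenever $L^*=O(l\sqrt r)$. For $r\ge1$, this covers the hinge and logistic losses, and the absolute loss with labels whose first moment is bounded. For larger $L^*$ a logarithm remains, and Theorem 4 shows that every estimator must pay it.

This result cannot come from a better bound on the Rademacher complexity of the ball, because uniform convergence can fail until $s$ is of order $n\log(n)$ (Example 1). We use instead a property of the minimizer: its objective cannot be improved by erasing a row or a column.

**Setup and Notation.** Assume $n\ge m$. The sample $S$ consists of $s$ i.i.d. triples $(i,j,y)$ from an arbitrary distribution $P$, where $(i,j)\in[n]\times[m]$. The fixed target matrix of [4] is the case $y=Y_{ij}$. Throughout, the loss $\ell(x,y)$ is nonnegative and $l$-Lipschitz in $x$, and $\mathbf E\,\ell(0,y)<\infty$. We write $L_P(X)=\mathbf E\,\ell(X_{ij},y)$, and $\hat L_S(X)$ for the average loss on $S$.

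The index $v$ ranges over all $n+m$ rows and columns. Set $n_v=n$ for a row and $n_v=m$ for a column. Let $p_v$ and $\hat p_v$ be the true and empirical marginals. The smoothed true, smoothed empirical, and averaged weights are
$$\tilde p_v=\tfrac12\big(p_v+\tfrac1{n_v}\big),\qquad \check p_v=\tfrac12\big(\hat p_v+\tfrac1{n_v}\big),\qquad p^\circ_v=\tfrac12(\tilde p_v+\check p_v).$$
For weights $q$, the weighted trace-norm and its factorized form [13] are
$$\|X\|_q=\big\|(\sqrt{q_iq_j}\,X_{ij})_{ij}\big\|_{\rm tr}=\min\Big\{\tfrac12\sum_vq_v|u_v|^2:\ u_v\in\mathbb R^m,\ X_{ij}=\langle u_i,u_j\rangle\Big\}.\tag{1}$$
Let $\mathcal W_r[q]=\{X:\|X\|_q\le\sqrt r\}$. Our benchmark is that of [4], namely $L^*=\min_{X\in\mathcal W_r[\tilde p]}L_P(X)$, and $\Lambda$ is as above. We study
$$\hat X_\lambda\in\arg\min\big\{\hat L_S(X)+\lambda\|X\|_q:\ X\in\mathcal W_r[q]\big\},\tag{2}$$
with ties broken in any measurable way. This is a convex program when the loss is convex, but our proofs do not use convexity. All constants, including those in $O(\cdot)$, are universal. We write $x^\pm=\max\{\pm x,0\}$.

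## 2 Learning with the Constraint Alone

We begin with $\lambda=0$, the estimator analyzed in [4].

### 2.1 Guarantee for empirical risk minimization

**Theorem 1.** *Let the loss take values in $[0,b]$, where $b=\infty$ is allowed, and let $\Gamma=\log(e+\min\{n,b/(l\sqrt r)\})$. Fix any $P$, any $s\ge n\Gamma$, and $q\in\{\tilde p,\check p\}$. Then*
$$\mathbf E\,L_P(\hat X_0)\le L^*+O\left(l\sqrt{\frac{r(n+m\Lambda)}{s}}+\frac{l\sqrt{rnm}\;\Gamma}{s}\right).\tag{3}$$

The proof is in Appendix A.3. For unbounded loss, the condition on $s$ is the range $s\gtrsim n\log(n)$ in which the bound of [4] is informative. The second term is dominated by the first once $s\ge m\Gamma^2$.

### 2.2 Problems with the constraint alone

For square matrices and unbounded loss, the second term in (3) cannot be improved.

**Example 1.** Let $n=m\ge4$, $r=1$, $\ell(x,y)=|x-y|$ and $Y=0$, so that $L^*=0$. Give each diagonal entry probability $a=\min\{1/n,\log(n)/(4s)\}$, and spread the remaining mass evenly off the diagonal. The marginals are uniform.

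Let $U$ be the number of unobserved diagonal entries. Then $\mathbf EU\ge ne^{-2as}\ge\sqrt n$. Also $\operatorname{Var}U\le\mathbf EU$, since $(1-2a)^s\le(1-a)^{2s}$. Hence $U>0$ with probability at least $1/2$.

On this event, take the first unobserved diagonal entry, with row weight $q'$ and column weight $q''$. The matrix equal to $(q'q'')^{-1/2}$ at this entry and to zero elsewhere has norm one and no training loss, so it is an ERM. Given the diagonal counts, $q'$ and $q''$ have mean at most $1/n$, for each of our three weightings. By Jensen's inequality, $(q'q'')^{-1/2}\ge2/(q'+q'')$ has conditional mean at least $n$. This ERM therefore satisfies
$$\mathbf E\,L_P(\hat X_0)\ge\frac{na}2=\frac12\min\Big\{1,\frac{n\log(n)}{4s}\Big\}.$$

So for unbounded loss, empirical weights alone do not remove the logarithm from the sample size needed to guarantee that every ERM succeeds.

## 3 Penalizing the Weighted Trace-norm

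The ERM in Example 1 spends its whole norm on an entry where it gains nothing. A small penalty prevents this, and turns out to be the only correction needed.

### 3.1 Guarantee for the inductive setting

**Theorem 2.** *Fix any $P$ and let $\lambda=l\sqrt{n/s}$. Suppose either that $q=p^\circ$ and $s\ge1$, or that $q\in\{\tilde p,\check p\}$ and $s\ge n\Lambda$. Then*
$$\mathbf E\,L_P(\hat X_\lambda)\le L^*+O\left(l\sqrt{\frac{r(n+m\Lambda)}{s}}\right).\tag{4}$$

The penalty does not depend on $L^*$, and with $q=\check p$ the estimator uses no knowledge of $P$. With $q=\tilde p$ the excess error is always at most $4l\sqrt r$. For these weights, the bound $O(l\sqrt{rn\Lambda/s})$ therefore holds at every sample size.

The proof is in Appendices A and B, and we outline it here. Factorize $\hat X_\lambda$ as in (1). If the lengths $|u_v|$ were fixed in advance, Grothendieck's inequality would give a bound with no logarithm, as it does for the max-norm [13, 5]. The difficulty is to pay for the dependence of these lengths on the sample.

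We reveal the lengths in stages, from large scales to small. A row is cheap to describe if its labels incur a large loss at zero, or if it meets columns already known to have long vectors. The same rule applies to columns. The description is charged separately at each scale, and the optimality of $\hat X_\lambda$ controls the variance at that scale. The resulting cost is linear in the losses at zero, which is why a first moment suffices.

### 3.2 Guarantee for the transductive setting

Fix a set $\overline S$ of $2s$ labelled entries, and split it uniformly at random into a training set $S$ and a test set $T$ of size $s$. Define $\tilde p$, $L^*$ and $\Lambda$ by taking $P$ uniform on $\overline S$. Unlike Theorem 5 of [4], the next result allows unbounded loss.

**Theorem 3.** *Let $q=\tilde p$ and $\lambda=l\sqrt{n/s}$. For every $s\ge1$,*
$$\mathbf E\Big[\hat L_T(\hat X_\lambda)-\min_{X\in\mathcal W_r[\tilde p]}\hat L_T(X)\Big]\le O\left(l\sqrt{\frac{r(n+m\Lambda)}{s}}\right).$$

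The proof is in Appendix A.4.

## 4 Lower Bounds

We now show that the dependence on $L^*$ in (4) is necessary.

**Theorem 4.** *Fix $n\ge m$, $s\ge1$, $l,r>0$ and $B\ge l\sqrt r$. Let $\Lambda_B=\log(e+\min\{n,B/(l\sqrt r)\})$, and let the loss be either $l|x-y|$ or $\min\{l|x-y|,B\}$. Consider any estimator, which may know the distribution of $(i,j)$ and may output any matrix. There is a $P$ with $L^*\le B$ for which*
$$\mathbf E\,L_P(\hat X)-L^*\ge c\,l\sqrt r\,\min\left\{1,\sqrt{\frac{n+m\Lambda_B}{s}}\right\}.\tag{5}$$

The zero matrix has excess error at most $2l\sqrt r$. Together with Theorem 2 for $q=p^\circ$, this shows that (5) is the minimax rate over $\{P:L^*\le B\}$ with known marginals, for all $n,m,s,l,r$ and $B\ge l\sqrt r$. For $s\ge n\Lambda_B$ it is also the minimax rate with unknown marginals.

*Proof.* We use the standard methods of Assouad and Fano [14]. By rescaling, assume $l=r=1$.

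Both constructions use a number $k\le B$ and matrices $X^\theta\in\mathcal W_1[\tilde p]$ with entries in $\{0,k\}$. The label at $(i,j)$ is $X^\theta_{ij}$ with probability $\frac12+\delta$, and $k-X^\theta_{ij}$ otherwise, where $\delta\le\frac14$. The two possible label distributions have Kullback–Leibler divergence at most $16\delta^2$.

Clipping predictions to $[0,k]$ increases neither loss, and the two losses agree on this interval. For clipped $X$,
$$L_P(X)-L_P(X^\theta)=2\delta\,\mathbf E_{ij}|X_{ij}-X^\theta_{ij}|.\tag{6}$$
In particular, $L^*=L_P(X^\theta)\le B$.

*The term $n$.* Sample entries uniformly, and let $k=1$ and $X^\theta_{ij}=\theta_i$, with $\theta$ uniform on $\{0,1\}^n$. Take $\delta=\frac18\min\{1,\sqrt{n/s}\}$. Changing one $\theta_i$ changes the law of $S$ by divergence at most $16s\delta^2/n\le\frac14$, and so by total variation at most $\frac12$. Each entry is therefore estimated with average absolute error at least $\frac14$. By (6), the average excess error is at least $\delta/2$.

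*The term $m\Lambda_B$.* Let $k=\lfloor\min\{m,B\}\rfloor$, and suppose $k\ge4$. Sample uniformly from the first $m'=k\lfloor m/k\rfloor\ge m/2$ diagonal entries. Divide them into groups of size $k$. Let $X^\theta$ equal $k$ at one independently and uniformly chosen entry of each group, and zero elsewhere. The rows and columns in use have smoothed weights at most $1/m'$, so $\|X^\theta\|_{\tilde p}\le1$.

Take $\delta=\frac1{16}\min\{1,\sqrt{m\log(k)/s}\}$. Changing the choice in one group changes the law of $S$ by divergence at most $32s\delta^2/m'\le\frac14\log k$. By Fano's inequality, any guess of that choice is wrong with probability at least $1-\frac14-\frac{\log2}{\log k}\ge\frac14$.

Apply this to the position of the largest prediction in the group. When this guess is wrong, the absolute errors in the group sum to at least $k$. By (6), the average excess error is again at least $\delta/2$.

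Finally, $m\Lambda_B\le m\log(n/m)+m\log(k+4)\le n+m\log(k+4)$. So the first construction gives (5) when $k\le3$, and the better of the two gives it when $k\ge4$. ∎

Theorem 4 uses random labels. The term $n$ is needed even for a fixed target matrix with $L^*=0$, by the following standard construction.

**Example 2.** Let $r=1$, $\ell(x,y)=|x-y|$, $n\le s\le nm/2$ and $h=\lceil2s/n\rceil$. Sample uniformly from the first $h$ columns. Fill these columns of $Y$ with independent random signs times $h^{-1/2}$, and the others with zeros. The weighted matrix has rank at most $h$ and Frobenius norm at most $h^{-1/2}$, so $\|Y\|_{\tilde p}\le1$. Each entry is unobserved with probability at least $1/2$. Hence every estimator has average loss at least $\frac12h^{-1/2}=\Omega(\sqrt{n/s})$.

The table compares the rates for unbounded loss when $n=m$, $l=r=1$ and $q=\tilde p$. Each entry is to be capped at a constant.

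| | $L^*\le1$ | $L^*\le B$, where $B\ge1$ |
|---|---|---|
| Guarantee of [4] | $\sqrt{n\log(n)/s}$ | $\sqrt{n\log(n)/s}$ |
| Worst-case ERM (tight) | $\sqrt{n/s}+n\log(n)/s$ | $\sqrt{n\Lambda_B/s}+n\log(n)/s$ |
| With penalty (minimax) | $\sqrt{n/s}$ | $\sqrt{n\Lambda_B/s}$ |

## 5 Discussion

The logarithm in weighted trace-norm learning is governed by the ratio $L^*/(l\sqrt r)$, and it multiplies only the smaller dimension. It reaches order $\log(n)$ only when this ratio is polynomially large in $n$. Plain ERM can pay a second logarithm, which a penalty of size $l\sqrt{n/s}$ removes.

Our guarantees are in expectation, and they leave two questions open. For $m\ll n$ and $s<n\Lambda$, we attain the minimax rate only by using the true marginals as well as the empirical ones. Also, we have not shown that the term $m\Lambda$ is necessary when the labels come from a fixed matrix.

## References

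[1] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8, 2007.

[2] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

[3] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27, 2005.

[4] R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*, 2011. arXiv:1106.4251.

[5] R. Foygel, N. Srebro and R. Salakhutdinov. Matrix reconstruction with the local max norm. *NIPS*, 2012.

[6] A. Gittens and J. Tropp. Error bounds for random matrix approximation schemes. arXiv:0911.4108.

[7] A. Ledent and R. Alves. Generalization analysis of deep non-linear matrix completion. *ICML*, 2024.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

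[9] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

[10] A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. *COLT*, 2013.

[11] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.

[12] R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NIPS*, 2010.

[13] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[14] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## A Proofs of the Learning Guarantees

View $2s$ index pairs $(i_t,j_t)$ as the edges of a bipartite multigraph on the rows and columns. We write $t\ni v$ if $v$ is an endpoint of edge $t$, and $N_v$ for the degree of $v$. A sum over $t=vv'$ runs over the edges at $v$, with $v'$ the other endpoint. Let $\sigma_1,\dots,\sigma_s$ be independent uniform signs, and set $\sigma_{s+t}=-\sigma_t$.

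All three guarantees follow from the next inequality, which is proved in Appendix B.

**Proposition 1.** *Fix the graph, and 1-Lipschitz functions $\phi_t$ with $\phi_t(0)=0$ and $|\phi_t|\le b$, where $0<b\le\infty$. Fix positive numbers $\mu,\tau,\Xi_v$, and $\kappa,J\ge1$. Set $\tau_v=1/\tau$ for rows and $\tau_v=\tau$ for columns.*

*Let the vectors $u_v\in\mathbb R^m$ depend arbitrarily on $\sigma$, and write $\Phi_t=\phi_t(\langle u_{i_t},u_{j_t}\rangle)$. Suppose that for every $\sigma$,*

- *(H1) $\sum_v|u_v|^2/n_v\le4$;*
- *(H2) $\sum_{t\ni v}(\sigma_t\Phi_t)^-\le\Xi_v$ for all $v$;*
- *(H3) $\min\{\tau_v|u_v|^2,b\}\le e^J\mu\,\Xi_v$ for all $v$.*

*Then*
$$\mathbf E\sum_{t=1}^{2s}\sigma_t\Phi_t\le C\Big[\mu\,\mathbf E\sum_vN_v|u_v|^2+\frac{n+m\kappa}{\mu}+(\kappa+J)\Big(\frac n\tau+m\min\{\tau,\mu^{-1}\}\Big)+\mu e^{-\kappa}\sum_v\Xi_v\Big].$$

### A.1 Common steps

Replacing $\ell(x,y)$ by $\ell(\sqrt r\,x,y)/(l\sqrt r)$, and $\lambda$ by $\lambda/l$, we may assume $l=r=1$. Put
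$$d=s/n,\qquad \kappa=\Lambda,\qquad \mu=\sqrt{(n+m\Lambda)/s}.$$

**The training loss.** Let $X^*$ attain $L^*$, and let $u^*$ be an optimal factorization of $X^*$ in (1) for the weights $\tilde p$. Then $\sum_vp_v|u_v^*|^2\le4$ and $\sum_v|u_v^*|^2\le4n$. As in the proof of Theorem 4 of [4], we shrink $X^*$ to make it feasible.

Let $M=\frac12\sum_vq_v|u_v^*|^2$ and $X'=X^*/\max\{1,M\}$, so that $X'\in\mathcal W_1[q]$. If $q=\tilde p$, then $X'=X^*$. Otherwise $\hat p_v\le4q_v$, so the sample average of $|X^*_{ij}|$ is at most $4M$. This gives
$$\hat L_S(X')\le\hat L_S(X^*)+4(M-1)^+.$$
We have $\mathbf EM\le1$. Up to an additive constant, $M$ is the sample average of $|u_i^*|^2+|u_j^*|^2$ times a factor at most $\frac14$. That variable is at most $4n$ and has mean at most $4$, so $\operatorname{Var}M\le n/s$. Comparing $\hat X_\lambda$ with $X'$ in (2) gives
$$\mathbf E\,\hat L_S(\hat X_\lambda)\le L^*+\lambda+4\sqrt{n/s}.\tag{7}$$

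**Symmetrization.** Draw $z_t=(i_t,j_t,y_t)$, $t\le2s$, i.i.d. from $P$ and independently of $\sigma$. From each pair $(z_t,z_{s+t})$, put the point with sign $-1$ into $S$ and the other into $T$. Then $S$ and $T$ are independent samples from $P$.

Let $u=u(S)$ be an optimal factorization of $\hat X_\lambda$ for the weights $q$, and let $\phi_t(x)=\ell(x,y_t)-\ell(0,y_t)$. Then
$$\mathbf E\big[L_P(\hat X_\lambda)-\hat L_S(\hat X_\lambda)\big]=\frac1s\,\mathbf E\sum_t\sigma_t\Phi_t.\tag{8}$$
We will apply Proposition 1 conditionally on $z_1,\dots,z_{2s}$. Since $q_v\ge1/(2n_v)$, condition (H1) holds. It implies $|\Phi_t|\le2n$.

**Erasing a row or column.** Let $\xi_t=\min\{\ell(0,y_t),2n\}$. The loss is nonnegative, so $\Phi_t^-\le\xi_t$.

Replacing one vector $u_v$ by zero gives a feasible matrix of norm at most $\|\hat X_\lambda\|_q-\frac12q_v|u_v|^2$. By optimality,
$$\sum_{t\ni v:\ \sigma_t=-1}\Phi_t+\frac{s\lambda}2q_v|u_v|^2\le0.$$
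Now $(\sigma_t\Phi_t)^-$ equals $\Phi_t+\Phi_t^-$ on $S$, and equals $\Phi_t^-$ on $T$. Therefore
$$\sum_{t\ni v}(\sigma_t\Phi_t)^-+\frac{s\lambda}2q_v|u_v|^2\le\sum_{t\ni v}\xi_t.\tag{9}$$
Thus (H2) holds with $\Xi_v=d+\sum_{t\ni v}\xi_t$, which does not depend on $\sigma$.

Finally, $L_P(0)\le L^*+\mathbf E|X^*_{ij}|\le L^*+2$. Hence $\mathbf E\xi_t\le\min\{L^*+2,2n\}\le2e^\Lambda$, and
$$\mathbf E\sum_v\Xi_v\le2s+8se^\Lambda\le10se^\Lambda.\tag{10}$$

### A.2 Proof of Theorem 2

Here $\lambda=\sqrt{n/s}\le\mu$. Take $b=\infty$ and $\tau=n/m$, so that $\tau_vn_v\le n$ for every $v$. By (9),
$$\tau_v|u_v|^2\le\frac{4n\,\Xi_v}{s\lambda}=4\lambda\Xi_v\le4\mu\Xi_v.$$
So (H3) holds with $J=2$.

Let $D=\frac1s\mathbf E\sum_vN_v|u_v|^2$. If $\mu\le1$, the third term in Proposition 1 is $O(m\Lambda/\mu)=O(s\mu)$. Using (10), we obtain
$$\frac1s\,\mathbf E\sum_t\sigma_t\Phi_t\le C(1+D)\mu.\tag{11}$$
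If $\mu>1$, then (11) follows directly from $|\Phi_t|\le\frac12(|u_{i_t}|^2+|u_{j_t}|^2)$. By (7) and (8), it remains to prove that $D=O(1)$.

Suppose $q=p^\circ$. Since $u$ is independent of $T$,
$$D=\mathbf E\sum_v(\hat p_v+p_v)|u_v|^2\le4\,\mathbf E\sum_vp_v^\circ|u_v|^2\le8.$$

Suppose instead that $q\in\{\tilde p,\check p\}$ and $d\ge\Lambda$. Let $R_v=N_v/(sq_v)$. We use the norm constraint where $R_v\le12$, and (9) elsewhere:
$$\sum_vN_v|u_v|^2\le24s+\frac2\lambda\sum_t\ \sum_{v\in\{i_t,j_t\}}\xi_tR_v\mathbb I\{R_v>12\}.$$
Conditioning each summand on $z_t$ and applying Lemma 1 below gives $D\le24+C\sqrt d\,e^{\Lambda-3d}=O(1)$. ∎

### A.3 Proof of Theorem 1

Here $\lambda=0$ and $d\ge\Gamma\ge\Lambda$. Take $\tau=\sqrt{n/m}$. By (H1), $\tau_v|u_v|^2\le4\sqrt{nm}\le4n$. Also $\mu\Xi_v\ge\sqrt d\ge1$. Hence (H3) holds with $J=\Gamma+2$.

We discard vertices of unusually high degree, a device familiar from sparse random graphs [3]. Let $u'_v=u_v\mathbb I\{R_v\le12\}$. Each $\Phi_t$ is then either unchanged or replaced by zero, so $u'$ satisfies (H1)–(H3). Moreover, $\sum_vN_v|u'_v|^2\le24s$. By Proposition 1 and (10), the expected signed sum for $u'$ is $O(s\mu+\sqrt{nm}\,\Gamma)$.

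We have $|\Phi_t|\le\min\{2n,b\}\le2e^\Gamma$. By Lemma 1, each edge has a discarded endpoint with probability at most $6e^{-3d}$. Passing from $u'$ back to $u$ therefore changes the expectation by at most $24se^{\Gamma-3d}\le24s\mu$. Now (7) and (8) give (3). ∎

### A.4 Proof of Theorem 3

Order $\overline S$ uniformly at random, and split it using $\sigma$. This produces a uniform split. Condition on the ordering.

Conditions (H1) and (9) hold as before. Inequality (10) holds because the average of the $\xi_t$ is now exactly their mean under $P$. So the derivation of (11) applies. Since $N_v=2sp_v\le4s\tilde p_v$, we have $D\le8$, and therefore
$$\mathbf E\big[\hat L_T(\hat X_\lambda)-\hat L_S(\hat X_\lambda)\big]=O(\mu).$$
By (2), $\hat L_S(\hat X_\lambda)\le\min_{\mathcal W_1[\tilde p]}\hat L_S+\lambda$. The minima of $\hat L_S$ and $\hat L_T$ over this fixed class have the same expectation, which completes the proof. ∎

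### A.5 A lemma on the degrees

**Lemma 1.** *In the setting of Appendix A.1, let $q\in\{\tilde p,\check p\}$, $d\ge1$ and $R_v=N_v/(sq_v)$. For every $t$ and $v$,*
$$\mathbf P(R_v>12\mid z_t)\le3e^{-3d},\qquad \mathbf E\big[R_v\mathbb I\{R_v>12\}\mid z_t\big]\le48e^{-3d}.$$

*Proof.* Condition on $z_t$ and $\sigma$. We show that $\mathbf P(R_v>x)\le3e^{-xd/4}$ for $x\ge8$. Both claims follow, the second by integration.

For $q=\tilde p$, the event $R_v>x$ implies $N_v>4sp_v+xd/2$. Since $\mathbf Ee^{N_v}\le e^{1+4sp_v}$, Markov's inequality gives the bound.

For $q=\check p$, write $N_v=N_v^S+N_v^T$ for the counts in the two samples. The event implies $N_v^T-3N_v^S>xd/2$. In $\mathbf E\exp(\frac12N_v^T-\frac32N_v^S)$, the pair containing $z_t$ contributes a factor at most $e^{1/2}$. Every other pair contributes
$$\big(1+p_v(e^{1/2}-1)\big)\big(1-p_v(1-e^{-3/2})\big)\le1.$$
Markov's inequality again gives the bound. ∎

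## B Proof of Proposition 1

The proof uses two lemmas, which are proved in Appendix B.1. Splitting vectors into dyadic levels is familiar from spectral bounds for sparse graphs [3], and weighted union bounds at several scales appear in [1]. What is specific to our argument is the order in which vertices are revealed, and the use of (H2).

**Step 1: Revealing the vertices.** If $u_v\ne0$, let $A_v$ be the least number of the form $\mu2^k$, $k\in\mathbb Z$, with $A_v\ge|u_v|^2$. Otherwise let $A_v=0$. Put $Q=\sum_vN_vA_v$. Then
$$A_v\le2|u_v|^2,\qquad \sum_vA_v/n_v\le8,\qquad \sum_vA_v\le8n.\tag{12}$$

Stages are indexed by decreasing powers of two, denoted $w$. The first stage is fixed, and exceeds $A_v/\mu$ for all $v$ and $\sigma$. Define
$$h_v(w)=\mu\sum_{t=vv'}A_{v'}\,\mathbb I\{v'\text{ was revealed before stage }w\}.$$
An unrevealed vertex $v$ is revealed at stage $w$ if $w\le A_v/\mu$ and at least one of the following holds:

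- (a) $w\le h_v(w)$;
- (b) $w\le\min\{\mu\Xi_v,\ mA_v/(n_v\mu)\}$;
- (c) $w\le32\min\{\tau_vA_v,b\}$.

By (c), each $v$ with $A_v>0$ is revealed at some stage $w_v$, and $\mu w_v\le A_v$. There are finitely many sign vectors, so a fixed finite list of stages suffices. The *record* $K_w$ is the set of triples $(v,w_v,A_v)$ with $w_v\ge w$.

An edge with $A_v=0$ at an endpoint has $\Phi_t=0$, and we ignore it. For every other edge, put
$$\omega_t=\min\{w_{i_t},w_{j_t}\},\qquad E_w=\{t:\omega_t=w\}.$$
Call $t$ *critical* if both of its endpoints satisfy $A_v\ge4\mu\omega_t$ and $w_v\le2\omega_t$. Call it *ordinary* otherwise. For a critical edge, set
$$\eta_t=\min\big\{\sqrt{A_{i_t}A_{j_t}},\,b\big\}/\omega_t,$$
so that $|\Phi_t|\le\eta_t\omega_t$. The record $K_w$ determines $E_w$, the types of its edges, and their numbers $\eta_t$.

**Step 2: Ordinary edges.** We claim that
$$V:=\sum_{t\text{ ordinary}}\frac{A_{i_t}A_{j_t}}{\omega_t}\le4\mu Q+\frac{16n}\mu.\tag{13}$$
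If an endpoint has $A_v<4\mu\omega_t$, the summand is at most $4\mu(A_{i_t}+A_{j_t})$. These edges contribute at most $4\mu Q$.

Every other ordinary edge has the form $t=vv'$ with $w_v=\omega_t$, $w_{v'}>2w_v$ and $A_v\ge4\mu w_v$. The vertex $v$ was not revealed at stage $2w_v$, although $2w_v\le A_v/\mu$. So (a) failed at that stage, that is, $h_v(2w_v)<2w_v$. For a fixed $v$, these edges contribute at most
$$\frac{A_v}{w_v}\cdot\frac{h_v(2w_v)}\mu\le\frac{2A_v}\mu.$$
Summing over $v$ and using (12) proves (13).

**Step 3: Critical edges.** We claim that $\eta_t\le\frac18$ for each critical edge, and that
$$\sum_{t\text{ critical}}\eta_t(\sigma_t\Phi_t)^-\le\frac{32n}\mu.\tag{14}$$
Let $t$ be critical, with row $i$ and column $j$. At each endpoint, $2w_v\le4\omega_t\le A_v/\mu$. So (b) and (c) both failed at stage $2w_v$, which gives
$$\min\Big\{\mu\Xi_v,\frac{mA_v}{n_v\mu}\Big\}<4\omega_t,\qquad \min\{\tau_vA_v,b\}<\frac{\omega_t}8.\tag{15}$$
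Since $\tau_i\tau_j=1$, we have $\sqrt{A_iA_j}\le\max\{\tau_iA_i,\tau_jA_j\}$. The second inequality in (15) then gives $\eta_t\le\frac18$.

Assign $t$ to an endpoint $v$ with the larger value of $A_v/n_v$. Then $mA_v/(n_v\mu)\ge A_j/\mu\ge4\omega_t$, so (15) forces $\mu\Xi_v<4\omega_t$. Hence
$$\eta_t\le\frac{\sqrt{nm}\,A_v}{n_v\,\omega_t}\le\frac{4n}{\mu\Xi_v}\cdot\frac{A_v}{n_v}.$$
By (H2), the edges assigned to $v$ contribute at most $(4n/\mu)A_v/n_v$ to the sum in (14). Now (12) proves (14).

**Step 4: A union bound at each stage.** Let $\gamma_t=1$ for ordinary edges, and $\gamma_t=1+8\eta_t\le2$ for critical edges. Fix a possible value $K$ of $K_w$. Let $\mathcal F_{w,K}\subset\mathbb R^{2s}$ consist of the vectors
$$f_t=\gamma_t\,\phi_t(\langle x_{i_t},x_{j_t}\rangle)\,\mathbb I\{t\in E_w\},$$
where $x_v\in\mathbb R^m$ and $|x_v|^2\le A_v$ for the vertices in $K$. For fixed $K$, this set is compact and does not depend on $\sigma$. Define
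$$F_{w,K}(\sigma)=\max_{f\in\mathcal F_{w,K}}\Big(\langle\sigma,f\rangle-\frac{2|f|^2}w\Big),\qquad M_{w,K}=\mathbf E\max_{f\in\mathcal F_{w,K}}\langle\sigma,f\rangle.$$
Lemma 2, applied to the vectors $\big((f_t-f_{s+t})/w\big)_{t\le s}$, gives $\mathbf E\exp\big((F_{w,K}-M_{w,K})/w\big)\le1$.

Let $\pi_w$ be any fixed probability distribution that gives positive mass to every possible record. Summing over records,
$$\mathbf E\Big[\pi_w(K_w)\exp\big((F_{w,K_w}-M_{w,K_w})/w\big)\Big]\le1.$$
By Jensen's inequality,
$$\mathbf EF_{w,K_w}\le\mathbf E\Big[M_{w,K_w}+w\log\frac1{\pi_w(K_w)}\Big].\tag{16}$$

To bound $F_{w,K_w}$ from below, take $x=u$. An ordinary edge contributes at least $\sigma_t\Phi_t-2A_{i_t}A_{j_t}/\omega_t$. A critical edge contributes at least
$$(1+8\eta_t)\sigma_t\Phi_t-8\eta_t|\Phi_t|=\sigma_t\Phi_t-16\eta_t(\sigma_t\Phi_t)^-.$$
Sum over the stages and use (13), (14) and (16). This yields
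$$\mathbf E\sum_t\sigma_t\Phi_t\le C\Big(\mu\,\mathbf EQ+\frac n\mu\Big)+\mathbf E\sum_wM_{w,K_w}+\mathbf E\sum_ww\log\frac1{\pi_w(K_w)}.\tag{17}$$
We bound the last two sums for each value of $\sigma$.

**Step 5: The means.** By Lemma 3 and the arithmetic–geometric mean inequality,
$$M_{w,K_w}\le8\sum_{v:\,w_v\ge w}\Big[\frac w{w_v}\cdot\frac{A_v}\mu+\frac{\mu w_v}w\sum_{t=vv',\ t\in E_w}A_{v'}\Big].$$
Summed over $w\le w_v$, the first term in the bracket is at most $2A_v/\mu$.

For the second term, consider each edge together with its two endpoints. An ordinary edge contributes at most $2A_{i_t}A_{j_t}/\omega_t$, because $\mu w_v\le A_v$. A critical edge contributes at most $2\mu(A_{i_t}+A_{j_t})$, because $w_v\le2\omega_t$. Thus, by (12) and (13),
$$\sum_wM_{w,K_w}\le8\Big(\frac{16n}\mu+2V+2\mu Q\Big)\le C\Big(\mu Q+\frac n\mu\Big).\tag{18}$$

**Step 6: The cost of the records.** Put
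$$g_v(w)=\mathbb I\{w\le h_v(w)\}+e^{-\kappa}\min\{1,(\mu\Xi_v/w)^2\}.$$
This number is determined by the record before stage $w$.

Let $\pi_w$ be the law of the record produced, through stage $w$, by the following random procedure. At each stage $w'$, every unrevealed vertex acts independently, with $g=g_v(w')$. It stays unrevealed with probability $1/(1+g)$. For each integer $k\ge0$, it is revealed with $A_v=2^k\mu w'$ with probability $2^{-k-1}g/(1+g)$. Every actual record has positive probability.

Since $\log(1+g)\le g$ and $(k+1)\log2\le2^k$, the actual record satisfies $\log(1/\pi_w(K_w))\le\sum_{w'\ge w}c_{w'}$, where
$$c_w=\sum_vg_v(w)+\sum_{v:\,w_v=w}\Big[\frac{A_v}{\mu w}+\Big(\log\frac1{g_v(w)}\Big)^+\Big]\ge0.$$
Summing a geometric series gives
$$\sum_ww\log\frac1{\pi_w(K_w)}\le2\sum_ww\,c_w.\tag{19}$$

We treat the three parts of $c_w$ in turn. For the first, use $h_v(w)\le\mu\sum_{t=vv'}A_{v'}$ and sum over powers of two:
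$$\sum_v\sum_ww\,g_v(w)\le2\mu Q+4\mu e^{-\kappa}\sum_v\Xi_v.$$
The second part contributes $\sum_vA_v/\mu\le8n/\mu$.

For the third part, assign each revealed vertex to one rule that revealed it.

- Under (a), $g_v(w_v)\ge1$, and there is no contribution.
- Under (b), $g_v(w_v)\ge e^{-\kappa}$ and $w_v\le mA_v/(n_v\mu)$. By (12), these vertices contribute at most $8m\kappa/\mu$.
- Under (c), (H3) and (12) give $w_v\le64e^J\mu\Xi_v$. The logarithm is then at most $\kappa+2J+2\log64$. Also $w_v\le A_v\min\{32\tau_v,\mu^{-1}\}$. By (12), these vertices contribute at most $C(\kappa+J)\big(n/\tau+m\min\{\tau,\mu^{-1}\}\big)$.

Insert these bounds into (19), and then insert (18) and (19) into (17). Since $Q\le2\sum_vN_v|u_v|^2$, the proposition follows. ∎

### B.1 Lemmas for Proposition 1

The first lemma is a form of Maurey's infimum-convolution version of Talagrand's convex concentration inequality [11]. We include a proof.

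**Lemma 2.** *Let $\mathcal G\subset\mathbb R^s\times\mathbb R$ be compact and nonempty, and let $\varepsilon$ be uniform on $\{\pm1\}^s$. Then*
$$\log\mathbf E\exp\max_{(f,a)\in\mathcal G}\big(\langle\varepsilon,f\rangle-|f|^2+a\big)\le\mathbf E\max_{(f,a)\in\mathcal G}\big(\langle\varepsilon,f\rangle+a\big).$$

*Proof.* For $s=1$, let $G_\pm=\max(\pm f-f^2+a)$. By symmetry assume $G_+\ge G_-$, and let $G_+$ be attained at $(f_0,a_0)$. Then $G_-\ge G_+-2f_0$, so $\Delta=(G_+-G_-)/2$ lies in $[0,f_0]$. The left side equals
$$\frac{G_++G_-}2+\log\cosh\Delta\le\frac{(G_++f_0^2)+G_-}2,$$
which is at most the right side.

For $s>1$, write $\varepsilon=(\varepsilon_1,\varepsilon')$ and $f=(f_1,f')$. Let $H=\max(\varepsilon_1f_1-f_1^2+\langle\varepsilon',f'\rangle+a)$. By induction, applied with $\varepsilon_1$ fixed, the left side is at most $\log\mathbf E_{\varepsilon_1}\exp\mathbf E_{\varepsilon'}H$. By convexity of $\log\mathbf E\exp$, this is at most $\mathbf E_{\varepsilon'}\log\mathbf E_{\varepsilon_1}e^H$. Now apply the case $s=1$ with $\varepsilon'$ fixed. ∎

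The second lemma combines three known inequalities.

**Lemma 3.** *Fix a set $E$ of edges, numbers $A_v\ge0$, and 2-Lipschitz functions $\psi_t$ with $\psi_t(0)=0$. Then*
$$\mathbf E\max_{|x_v|^2\le A_v}\ \sum_{t\in E}\sigma_t\psi_t(\langle x_{i_t},x_{j_t}\rangle)\le16\sum_v\Big(A_v\sum_{t=vv',\ t\in E}A_{v'}\Big)^{1/2}.$$

*Proof.* Split $E$ into its edges with $t\le s$ and those with $t>s$. The signs are independent within each part $E'$.

The contraction principle [8, Theorem 4.12 and its proof] removes the functions $\psi_t$ at the cost of their Lipschitz constant, a factor of 2. Let $Z$ be the matrix with entries
$$Z_{ij}=\sqrt{A_iA_j}\sum_{t\in E':\,(i_t,j_t)=(i,j)}\sigma_t.$$
The remaining maximum is that of $\sum_{ij}Z_{ij}\langle x_i,x_j\rangle$ over vectors of length at most one. By Grothendieck's inequality, it is at most $2\|Z\|_{\infty\to1}$.

For a matrix with independent centered entries, Gittens and Tropp [6, Corollary 2] prove that
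$$\mathbf E\|Z\|_{\infty\to1}\le2\sum_i\Big(\sum_j\operatorname{Var}Z_{ij}\Big)^{1/2}+2\sum_j\Big(\sum_i\operatorname{Var}Z_{ij}\Big)^{1/2}.$$
Each part $E'$ therefore contributes at most half of the claimed bound. ∎
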